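# Nearly Tight Bounds on the Number of Max–Min Compositions in Generalized Possibilistic CTL Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Li and Ma for model checking generalized possibilistic computation tree logic (GPoCTL, in short) spends $O(n)$ max–min compositions on each temporal operator, where $n$ is the number of states. We study how far this number can be reduced when the transition matrix $P$ is accessed only through products $P\circ x$ with fuzzy vectors $x$, and other computation is free. Deterministic algorithms need $\Omega(n)$ compositions. So do randomized algorithms that evaluate bounded until at all states. For unbounded until, randomized algorithms need $\Omega(\sqrt n)$ compositions, and this is nearly attained. If all truth values lie in a known finite set $V$, every formula $\Phi$ without bounded until can be evaluated exactly, at all states, with an expected $O(|\Phi|\sqrt n\log^{10}n\,\log|V|)$ compositions. Thus fuzzy vectors give an almost quadratic saving even on Boolean structures, for which $\Omega(n)$ Boolean image computations are known to be necessary.

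**Keywords:** Model checking; possibility theory; generalized possibilistic Kripke structure; max–min composition; query complexity.

## 1. Introduction

A model checker receives a transition system and a temporal formula, and determines where the formula holds. For systems with possibilistic uncertainty, Li, Li and Ma [2] studied possibilistic CTL. Li and Ma [1] extended it to GPoCTL, in which transitions, labels and formulae all take values in $[0,1]$.

The basic operation in [1] is max–min composition with the transition matrix $P$. The analysis there allows $n+3$ matrix products or $n+2$ fixpoint iterations for an operator. Evaluated from right to left, each operator takes $O(n)$ products $P\circ x$ with a vector $x$. This product is the fuzzy counterpart of the pre-image step of symbolic model checking. We ask how many such products are really needed.

For Boolean vectors the answer is known. Chatterjee, Dvořák, Henzinger and Loitzenbauer [3] proved that reachability and safety need $\Omega(n)$ image computations in the worst case, even with randomization and unlimited storage. Their argument does not extend to fuzzy vectors, since one fuzzy composition reveals their hard reachability instances completely (Section 6).

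Several related access models have been studied. Sun, Woodruff, Yang and Zhang [4] consider matrix–vector queries over fields. For a Boolean matrix, a composition is one round of Nisan's demand queries [5] in which all vertices use the same order. A composition can also be carried out in one pass over a stream of transitions. However, the known sublinear-depth and sublinear-pass reachability algorithms [6, 7, 8] use stronger access to the graph. Our lower bound shows that the recent bound of $n^{1/3+o(1)}$ passes [8] cannot be reached with compositions. To our knowledge, neither a sublinear upper bound nor a polynomial lower bound was known for compositions with fuzzy vectors.

Table 1 lists our results. The sublinear upper bounds assume a known finite set $V$ of truth values, and $\tilde O$ hides a factor $\log^{10}n\,\log|V|$.

| Value to be computed | Deterministic | Randomized |
|---|---|---|
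| until, at one state or at all states | $\Theta(n)$ | $\Omega(\sqrt n)$ and $\tilde O(\sqrt n)$ |
| always, and the function $r_P$ of [1] | $\Theta(n)$ | $\Omega(n^{1/3})$ and $\tilde O(\sqrt n)$ |
| bounded until at all states, with step bound and number of truth values $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |

*Table 1. Worst-case number of compositions $P\circ x$.*

The upper bound uses several known ideas: sampling vertices of a long path [9], labelling by the first reachable vertex in a random order [10], cutting at a random radius [11, 12], repeated shortcutting by recursive partition [6, 7], random pivots for strong components [13], and simultaneous bisection of thresholds [14]. The obstacle particular to compositions is that we can search only backwards, and simultaneous searches hide one another. The main new tool is Lemma 2, which performs a forward search for many sampled vertices at once.

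Section 2 recalls GPoCTL and defines the cost model. The lower bounds are proved in Section 3. Section 4 treats reachability in crisp graphs, and Section 5 derives the model-checking algorithm. An example and a conclusion follow.

## 2. Preliminaries

### 2.1. Generalized possibilistic CTL

A finite generalized possibilistic Kripke structure (GPKS) is a tuple $M=(S,P,I,AP,L)$ with $P:S\times S\to[0,1]$ and $L:S\times AP\to[0,1]$. The initial distribution $I$ plays no role here. We put $n=|S|$. The structure is *normal* if every row of $P$ contains the value 1, and *crisp* if $P$ and $L$ take values in $\{0,1\}$. For $x:S\to[0,1]$, let

$$(P\circ x)(s)=\bigvee_{t\in S}P(s,t)\wedge x(t).$$

GPoCTL formulae are given by

$$\Phi::=true\mid a\mid\Phi\wedge\Phi\mid\neg\Phi\mid Po(\bigcirc\Phi)\mid Po(\Phi\sqcup\Phi)\mid Po(\Phi\sqcup^{\le k}\Phi)\mid Po(\square\Phi).$$

We write $\lozenge\Phi$ for $true\sqcup\Phi$, and likewise $\lozenge^{\le k}\Phi$. The necessity operators of [1] are abbreviations. The number of subformulae of $\Phi$ is $|\Phi|$.

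For $f,g:S\to[0,1]$ and $k\in\mathbb N\cup\{\infty\}$, define

$$\mathrm{Unt}_k(f,g)(s)=\bigvee_{j\le k}\ \bigvee_{s=s_0,\dots,s_j}g(s_j)\wedge\bigwedge_{i<j}\big(f(s_i)\wedge P(s_i,s_{i+1})\big),$$

$$\mathrm{Alw}(f)(s)=\bigvee_{s=s_0,s_1,\dots}\ \bigwedge_{i\ge0}\big(f(s_i)\wedge P(s_i,s_{i+1})\big),$$

where $j$ is finite. Let $r_P=\mathrm{Alw}(1)$, which is identically 1 in a normal structure. Atoms are interpreted by $L$, conjunction by minimum, and negation by $1-x$. By [1, Section 5],

$$\begin{aligned}
\|Po(\bigcirc\Phi)\|&=P\circ(\|\Phi\|\wedge r_P),\\
\|Po(\Phi\sqcup^{\le k}\Psi)\|&=\mathrm{Unt}_k(\|\Phi\|,\|\Psi\|\wedge r_P),\\
\|Po(\square\Phi)\|&=\mathrm{Alw}(\|\Phi\|),
\end{aligned}\tag{1}$$

and unbounded until is the case $k=\infty$.

### 2.2. Composition algorithms

**Definition 2.1.** A *composition algorithm* is given $S$, $L$, a formula, and a finite set $V\subseteq[0,1]$. The set $V$ contains $0$, $1$ and all values of $P$ and $L$, and is closed under $x\mapsto1-x$. The algorithm adaptively chooses vectors $x\in[0,1]^S$ and receives $P\circ x$. It has no other access to $P$. Its cost is the number of these compositions.

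**Remark 1.** The $n$ unit vectors reveal $P$, so cost $n$ always suffices. Our randomized lower bounds hold for algorithms that are correct with probability at least $2/3$. By Markov's inequality they also hold, up to a factor 3, for the expected cost of algorithms that never err.

## 3. Lower bounds

In each randomized lower bound we give a distribution on structures. By averaging, it is enough to consider deterministic algorithms on this distribution.

**Theorem 3.1.** *Let $n\ge6$. Consider computing $\|Po(\lozenge b)\|(s)$ at one given state of a crisp normal structure with $n$ states. A randomized algorithm needs more than $\lfloor\sqrt{n-2}/2\rfloor$ compositions. A deterministic algorithm needs at least $\lfloor n/2\rfloor$.*

*Proof.* Let $S=\{s,v_0\}\cup A$ with $|A|=m=n-2$, and let $b$ hold only at $v_0$. Choose distinct $v_1,\dots,v_d\in A$, where $d<m$, and a bit $\beta$. Put $J=A\setminus\{v_1,\dots,v_d\}$. The transitions are as follows:

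- every state has a transition to every state of $J$;
- $v_i\to v_{i-1}$ for $1\le i\le d$;
- $s\to v_d$ if and only if $\beta=1$.

No transition leaves $J$, so $\|Po(\lozenge b)\|(s)=\beta$.

Fix a deterministic algorithm with $d$ compositions. We define a *reference run*. When the $j$-th vector $x_j$ is submitted, let $y_j$ maximize $x_j$ on $A\setminus\{v_1,\dots,v_{j-1}\}$, with ties broken in a fixed way. Return $x_j(y_j)\vee x_j(v_{i-1})$ at $v_i$ for $1\le i\le j$, and return $x_j(y_j)$ at every other state.

This answer depends only on $x_j$ and $v_1,\dots,v_j$. By induction, $y_j$ depends only on $v_1,\dots,v_{j-1}$, and the reference run does not depend on $\beta$.

If $y_j\in J$, the reference answer equals $P\circ x_j$. Indeed, the maximum of $x_j$ on $J$ is then $x_j(y_j)$, and the values at $v_j,\dots,v_d$ do not exceed it. So the real run equals the reference run whenever all $y_j$ lie in $J$.

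Now choose the sequence and $\beta$ uniformly, with $d=\lfloor\sqrt m/2\rfloor$. Then

$$\Pr[y_j\notin J]=\frac{d-j+1}{m-j+1}\le\frac dm.$$

Some $y_j$ lies outside $J$ with probability at most $d^2/m\le1/4$, and this event is independent of $\beta$. The algorithm is therefore correct with probability at most $5/8<2/3$.

For the deterministic bound take $d=\lfloor m/2\rfloor$. Successively choose $v_j$ outside $\{v_1,\dots,v_{j-1},y_1,\dots,y_j\}$, which is possible since $2j-1<m$. Then all $y_j$ lie in $J$, and the algorithm errs for one value of $\beta$. ∎

**Theorem 3.2.** *Consider computing $r_P(s)=\|Po(\square\,true)\|(s)$ at one given state of a crisp GPKS with $n\ge2$ states. A deterministic algorithm needs at least $n-1$ compositions. If $n\ge4d^3+2$ and $d\ge1$, a randomized algorithm needs more than $d$.*

*Proof.* For the first claim, enumerate $S\setminus\{s\}$ as $y_1,\dots,y_{n-1}$. Let $s$ have transitions to all $y_i$, and let $y_i\to y_l$ for $l<i$. Give $y_{n-1}$ a loop if and only if $\beta=1$. Then $r_P(s)=\beta$.

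An adversary constructs the enumeration during the run. At the $j$-th composition, for $j\le n-2$, it takes for $y_j$ a maximizer of $x_j$ among the states not yet enumerated. The answer is $\bigvee_{l<i}x_j(y_l)$ at $y_i$ for $i\le j$, and $\bigvee_{l\le j}x_j(y_l)$ elsewhere. This is correct for every continuation of the enumeration and for both values of $\beta$.

For the second claim, take disjoint layers $A_1,\dots,A_d$ of size $4d^2$, a layer $A_{d+1}=\{s\}$, and a state $v_0$ with a loop. Any remaining states are isolated. Choose $v_i\in A_i$ for $i\le d$, and $\beta$, uniformly and independently. For $1\le i\le d$, every state of $A_{i+1}$ has transitions to all of $A_i\setminus\{v_i\}$, and $v_i\to v_{i-1}$. Finally, $s\to v_d$ if and only if $\beta=1$. Again $r_P(s)=\beta$.

In the reference run, answer $x_j$ by $\max_{A_i}x_j$ on $A_{i+1}$ for each $i\ge j$, and truthfully elsewhere. This answer depends only on $x_j$ and $v_1,\dots,v_j$. It is correct unless, for some $i\ge j$, the first maximizer of $x_j$ on $A_i$ is $v_i$. Each of these at most $d^2$ events has probability $1/(4d^2)$. As before, $d$ compositions give success probability at most $5/8$. ∎

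The next construction trades path length against possibility. The use of two chains to select a row and a column follows the reductions of Roditty and Zwick [15] for dynamic shortest paths.

**Theorem 3.3.** *Let $m=\lfloor n/6\rfloor\ge1$ and $k=2m+2$. A randomized algorithm needs at least $m$ compositions to compute $\|Po(\lozenge^{\le k}b)\|$ at all states. This holds on normal $n$-state structures with crisp labels and $V=\{0,1/m,\dots,1\}$.*

*Proof.* Take states $s_1,\dots,s_{2m}$ and $p_j,a_j,c_j,e_j$ for $1\le j\le m$, and pad to $n$ states. Let $b$ hold only at $e_1$. Every state has a loop of possibility 1. The transitions of the two chains

$$s_{2m}\to\cdots\to s_1\to p_1\to\cdots\to p_m,\qquad e_m\to\cdots\to e_1$$

also have possibility 1. For $\beta\in\{0,1\}^m$, put

$$P(p_j,a_j)=P(c_j,e_j)=j/m,\qquad P(a_j,c_j)=\beta_j,\qquad P(a_j,c_l)=1\quad(l\ne j).$$

All other entries are 0.

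The simple path from $s_i$ to $e_1$ through $a_{j'}$ and $c_l$ has length $i+j'+l+1$. Its possibility is $(j'/m)\wedge(l/m)\wedge P(a_{j'},c_l)$. For $i=2(m-j)+1$, the length is at most $k$ exactly when $j'+l\le2j$. Possibility at least $j/m$ then forces $j'=l=j$. Hence the value at this state is at least $j/m$ if and only if $\beta_j=1$, and the output determines $\beta$.

Only the entry of $P\circ x$ at $a_j$ can depend on $\beta_j$. It does so only if $x(c_j)>x(c_l)$ for all $l\ne j$. Each composition thus has at most two possible answers. With fewer than $m$ compositions, a uniform $\beta$ is recovered with probability at most $1/2$. ∎

## 4. Reachability with priority queries

In this section $G$ is an unknown digraph on $S$, possibly with loops. We assume that $n$ exceeds a suitable constant, since otherwise $G$ can be read directly.

**Definition 4.1.** A *priority query* is a list of distinct vertices. Its answer gives each vertex its first out-neighbour in the list, or reports that there is none. A walk is *known* if each of its edges has appeared in an answer. A list of disjoint sets $U_1,\dots,U_p$ is *ordered* if no edge goes from $U_i$ to $U_j$ with $j<i$.

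**Lemma 1.**

1. *If the algorithm holds a set $H$ of pairs, a query to $G\cup H$ costs one query to $G$.*
2. *If $U_1,\dots,U_p$ is ordered, one query to $G$ answers one query to each induced graph $G[U_i]$.*
3. *Fix a linear order on $U$. Let $\lambda_j(v)$ be the least vertex at distance at most $j$ from $v$ in $G[U]$. With $j$ queries to $G[U]$ we obtain $\lambda_0,\dots,\lambda_j$, and known walks from each $v$ to its labels.*

*Proof.* For (1), take the earlier of the two answers. For (2), concatenate the lists. A vertex of $U_i$ has no out-neighbour in an earlier list. For (3), start with $\lambda_0(v)=v$ and list $U$ in increasing order of $\lambda_j$. If $v$ receives $u$, then $\lambda_{j+1}(v)=\min(\lambda_j(v),\lambda_j(u))$. If it receives nothing, its label is unchanged. ∎

Backward breadth-first search from a set also costs one query per layer.

### 4.1. Searching forwards from one vertex

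To decide which of $q$ vertices are within distance $\sigma$ of $z$, we could search backwards from each of them, at cost $q\sigma$. For random vertices the cost can be made nearly additive.

**Lemma 2.** *Let $z\in U\subseteq S$ and $\sigma,q\le n$. Let $c_1,\dots,c_q$ be independent uniform samples from $U$. There is a procedure with $O(q+\sigma\log^3n)$ queries to $G[U]$ which, with probability at least $1-n^{-10}$, finds a known walk from $z$ to every $c_i$ at distance at most $\sigma$ from $z$.*

*Proof.* All distances refer to $G[U]$. Call a pair $(v,\tau)$, with $\tau\ge0$, *live* if $\operatorname{dist}(z,v)+\tau\le\sigma$. Call $c$ *near* if $(c,0)$ is live. A *witness* for $c$ is a walk

$$z=w_\ell\to\cdots\to w_1\to w_0=c\qquad(\ell\le\sigma).$$

Its *pairs* are the $(w_\tau,\tau)$, and they are all live.

We maintain a set $K$ of live pairs. Initially $K=\{(z,\tau):0\le\tau\le\sigma\}$. Later we add the pairs of known witnesses. So for each $(v,\tau)\in K$ we know a walk of length at most $\sigma-\tau$ from $z$ to $v$.

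*A pass.* A pass processes some of the samples, with $K$ fixed. For $\tau=0,\dots,\sigma$, and for the participating indices $i$ in increasing order, set

$$F_i^0=\{c_i\}\setminus\bigcup_{j<i}F_j^0,\qquad F_i^\tau=\operatorname{Pre}(F_i^{\tau-1})\setminus\bigcup_{j<i}F_j^\tau.\tag{2}$$

Here $\operatorname{Pre}$ denotes the set of in-neighbours, and the unions range over participating indices. If $F_i^\tau\times\{\tau\}$ meets $K$, sample $i$ *succeeds at time $\tau$*. We then immediately replace $F_i^\tau$ by the empty set.

To carry out step $\tau\ge1$, list the disjoint sets $F_i^{\tau-1}$ in order of $i$. Assign each vertex to the index of its answer. If some resulting set meets $K$ at time $\tau$, remove the least such index and repeat the query. This computes (2). A pass therefore costs at most $\sigma$ queries plus one for each success. Each vertex of $F_i^\tau$ has a known walk of length $\tau$ to $c_i$, so a success supplies a known witness.

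*Blocking sets.* Let $W_i$ be the set of live pairs $(v,\tau)$ with $v\in F_j^\tau$ for some $j<i$. By construction, $W_i\cap K=\emptyset$. For a set $W$ of pairs, let $B(W)$ be the set of near vertices all of whose witnesses have a pair in $W$.

A participating near sample $c_i\notin B(W_i)$ succeeds. To see this, take a witness that avoids $W_i$. By (2), $w_\tau\in F_i^\tau$ as long as the sample has not succeeded, and the last pair $(z,\ell)$ lies in $K$.

There are few possible sets $W_i$. If $(v,\tau)$ is live, $\tau\ge1$ and $v\to u$, then $(u,\tau-1)$ is live. Hence the live parts of the sets in (2) depend only on earlier live parts and on the success times. A sample that is not near contributes no live pair. So $W_i$ is determined by the participating near samples before $i$, together with their success times in $\{0,\dots,\sigma,\infty\}$. If there are $u$ such samples, then $W_i$ belongs to a family $\mathcal W_u$ that is fixed before sampling, with

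$$|\mathcal W_u|\le(n(\sigma+2))^u\le n^{3u}.$$

For $u=0$ we have $W_i=\emptyset$ and $B(W_i)=\emptyset$.

We now use the standard $\varepsilon$-net argument [16]. Put $\kappa=20\ln n$. For $1\le N\le q$, let $E_N$ be the following event.

> For every $u\ge1$ and $W\in\mathcal W_u$, if $B(W)$ contains none of $c_1,\dots,c_N$, then $|B(W)|/|U|\le\kappa u/N$.

A fixed $W$ violates this with probability at most $e^{-\kappa u}=n^{-20u}$. Thus all $E_N$ hold except with probability $2n^{-16}$.

*The procedure.* Process the samples in consecutive batches. After $N$ samples, the next batch consists of $m=1+\lfloor N/(2\kappa)\rfloor$ samples, or of all remaining ones if there are fewer. Run $\lceil20\log_2n\rceil$ passes, each on those samples of the batch that have not yet succeeded. Add the pairs of the witnesses to $K$ only at the end of the batch.

A batch with one sample has no blocking, so consider $N\ge1$. Condition on the earlier batches. Suppose that $E_N$ holds and that all near samples among $c_1,\dots,c_N$ have succeeded. Each of them has a witness with all pairs in $K$, so none lies in any $B(W_i)$.

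Let $Y_t$ be the number of near samples participating in pass $t$. Since $K$ is fixed, the behaviour of the indices below $i$, in all passes, is independent of $c_i$. By $E_N$, the probability that $c_i$ is near and participates in pass $t+1$ is at most $\kappa\,\mathbb E[Y_t]/N$. For the first index of the batch it is zero. Hence

$$\mathbb E[Y_{t+1}]\le(m-1)\frac\kappa N\,\mathbb E[Y_t]\le\frac12\,\mathbb E[Y_t].$$

The batch therefore leaves a near sample unsuccessful with probability at most $n^{-19}$. A union bound gives the stated success probability.

There are $O(\kappa\log n)$ batches, hence $O(\log^3n)$ passes, and at most $q$ successes in total. This gives the cost. ∎

### 4.2. Shortening paths

Fix the parameters

$$q=\lceil\sqrt n\rceil,\quad\Lambda=\lceil50\ln n\rceil,\quad h=\lceil11\Lambda q\ln n\rceil,\quad\Delta=\lceil8h\Lambda(2+\ln n)\rceil,\quad\rho=\Lambda\Delta.$$

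Then $h=O(\sqrt n\log^2n)$ and $\rho=O(\sqrt n\log^5n)$. In particular $2\rho\le n$.

The next algorithm maintains a list of disjoint *parts*. A deleted vertex belongs to no part, but it remains in the graph.

---

**Algorithm 1: One round of shortcutting**

Start with the single *active* part $S$. For each level $i=1,\dots,\Lambda$, apply steps 1–3 to every active part $U$, with distances taken in $G[U]$.

1. Choose a uniform linear order on $U$, and independent uniform $r,r'\in\{(\Lambda-i)\Delta,\dots,(\Lambda-i+1)\Delta-1\}$. Delete each $v$ with $\lambda_{r+1}(v)\ne\lambda_r(v)$. Replace $U$ by the classes of remaining vertices with equal $\lambda_r$, in increasing order of label.
2. If a class $C$ has more than $|U|/2$ vertices, let $z$ be its label. Draw $q$ samples from $U$ and apply Lemma 2 with $\sigma=2\rho$. Let $T$ be the set of samples to which no walk was found. Delete each $v\in C$ with $\operatorname{dist}(v,T)=r'+1$. Replace $C$ by the following two parts, in this order:
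$$C_1=\{v\in C:\operatorname{dist}(v,T)\le r'\},\qquad C_0=\{v\in C:\operatorname{dist}(v,T)\ge r'+2\}.$$
Call $C_0$ *anchored*.
3. Call every other new part *small* if it has at most $q$ vertices, and active otherwise.

After the last level:

4. Unite consecutive small parts into *blocks*. Close a block when it has at least $q$ vertices or is not followed by a small part. Find all edges inside each block.
5. Add to $G$ an edge $(u,v)$ for all $u\ne v$ joined by a known walk.

---

**Lemma 3.** *Algorithm 1 has the following properties.*

1. *The list of parts is always ordered, and the algorithm costs $O(\sqrt n\log^9n)$ queries.*
2. *Each vertex is deleted with probability at most $1/(8h)$.*
3. *With probability at least $1-n^{-8}$, no active part remains.*

*Proof.* (1) If $v\to u$ is an edge of $G[U]$ and $v$ survives step 1, then $\lambda_r(v)=\lambda_{r+1}(v)\le\lambda_r(u)$. Also, no edge goes from $C_0$ to $C_1$. So the list stays ordered.

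By Lemma 1, all active parts of a level can be processed simultaneously, at cost $O(q+\rho\log^3n)$. The blocks form an ordered list and have fewer than $2q$ vertices each. Listing one vertex of each block at a time performs step 4 with $2q$ queries.

(2) Sort the vertices reachable from $v$ by their distance from $v$. Each change of $\lambda_r(v)$ with $r$ is caused by a left-to-right minimum of a random permutation. The expected number of changes is thus at most $1+\ln n$. So step 1 deletes $v$ with probability at most $(1+\ln n)/\Delta$. Step 2 deletes it with probability at most $1/\Delta$, since $r'$ is independent of $T$. Sum over the $\Lambda$ levels.

(3) Suppose that $v$ lies in an active part $U$ at the start of level $i$. Define

$$\mu_i(v)=|U|\cdot\big|\{y\in U:\operatorname{dist}(v,y)\le(\Lambda-i+1)\Delta\}\big|.$$

Put $\mu_i(v)=0$ if $v$ is in no active part, or if a call of Lemma 2 has already failed.

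Fix $r$, and let $R$ be the set of vertices within distance $r$ from $v$. The ball counted in $\mu_i(v)$ contains $R$, and the ball counted in $\mu_{i+1}(v)$ is contained in $R$. The label $\lambda_r(v)$ is uniform in $R$.

Write $y\prec z$ if $\operatorname{dist}(y,z)\le\rho<\operatorname{dist}(z,y)$. This relation is asymmetric. Hence the fraction $Y$ of vertices $y\in R$ with $y\prec\lambda_r(v)$ has mean at most $1/2$.

If the class of $v$ has at most $|U|/2$ vertices, then $\mu_{i+1}(v)\le\mu_i(v)/2$. Otherwise $z=\lambda_r(v)$, and $v$ can remain active only inside $C_1$. If Lemma 2 succeeds, every sample in $T$ is at distance more than $2\rho$ from $z$. Every $y\in C_1$ reaches both $z$ and $T$ within $\rho$ steps, so $y\prec z$. In this case $\mu_{i+1}(v)\le Y\mu_i(v)$.

In all cases $\mu_{i+1}(v)\le\frac{1+Y}2\mu_i(v)$. Therefore

$$\mathbb E[\mu_{\Lambda+1}(v)]\le n^2(3/4)^\Lambda\le n^{-12}.$$

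If no call has failed, a vertex in an active part has $\mu_{\Lambda+1}(v)\ge1$. There are $n$ vertices and at most $\Lambda q\le n$ calls of Lemma 2, so the claim follows. ∎

**Lemma 4.** *If the distance from $s$ to $t$ is finite and equals $\ell>4h$, then its expected value after Algorithm 1 is at most $\ell/2$.*

*Proof.* Fix a shortest path $\pi$. For a part $U$ to which step 2 is applied, put $g_U=\lceil10|U|\ln n/q\rceil$. A given set of $g_U$ vertices of $U$ contains no sample with probability at most $n^{-10}$. So, except with probability $n^{-7}$, both of the following hold:

- no active part remains;
- for every such $U$, any $g_U$ consecutive vertices of $\pi$ that lie in $U$ include a sample of $U$.

Assume these two statements. A level has at most $q$ active parts. Hence there are $a\le\Lambda q$ anchored parts and at most $q+a+1$ blocks, and

$$\sum_Ug_U\le\Lambda q(10\ln n+1).$$

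Consider a maximal subpath of $\pi$ without deleted vertices. Since the list is ordered, the subpath meets each block and each anchored part in one contiguous stretch. After step 5, a stretch inside a block can be replaced by at most one edge.

A stretch inside an anchored part $C_0\subseteq U$ can be replaced by at most $g_U$ edges. This is clear if it has fewer than $g_U$ vertices. Otherwise its last $g_U$ vertices include a sample $c$. Since $c\in C_0$, we have $c\notin T$, so a walk from $z$ to $c$ is known. A walk from the first vertex of the stretch to $z$ is known from step 1. Thus step 5 joins the first vertex directly to $c$, unless the two coincide.

Counting also the edges between stretches, the subpath is replaced by at most

$$2(q+a+1)+a+\sum_Ug_U\le h-2$$

edges. If $\pi$ has $X$ deleted vertices, the new distance is therefore at most $(X+1)(h-2)+2X\le(X+1)h$.

By Lemma 3, $\mathbb E[X]\le(\ell+1)/(8h)$. The exceptional event contributes at most 1 to the expectation, since distances never increase. The expected new distance is at most $h+(\ell+1)/8+1\le\ell/2$. ∎

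### 4.3. Reachability and infinite paths

**Proposition 4.1.** *There is a randomized procedure that never errs and uses an expected $O(\sqrt n\log^{10}n)$ priority queries. It finds the vertices that reach a given set, and the vertices at which an infinite walk starts.*

*Proof.* Run $\lceil6\log_2n\rceil$ rounds of Algorithm 1, each on the graph produced by the previous round. This is possible by Lemma 1(1). The added edges change neither of the required sets.

For a pair at finite distance $\ell$, Lemma 4 shows that a round at least halves the expectation of $\ell\cdot\mathbf 1[\ell>4h]$. Hence, except with probability $n^{-3}$, all finite distances in the final graph are at most $4h$. We now work in this graph. Backward search, continued until nothing changes, solves the first problem at expected cost $O(h)$.

For the second problem, call a set *convex* if it contains every walk between two of its vertices. Maintain an ordered list of convex parts, starting with $S$, and repeat the following until no vertex is left in a part.

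In each part choose a uniform linear order, and compute the labels of Lemma 1(3) until they stabilize. The final label $\lambda(v)$ is the least vertex of the part reachable from $v$. Labels do not decrease along edges of the part, so the label classes are ordered and convex. The class with label $z$ contains $z$. One further query tells whether $z$ has an out-neighbour in its class.

- If it has one, then $z$ lies on a cycle. Mark $z$ and discard the class.
- If it has none, then by convexity $z$ lies on no cycle. Remove $z$ and keep the rest of the class, which is convex, as a part.

A vertex on a cycle can leave the list only in the first way, so it reaches a marked vertex. Thus an infinite walk starts at $v$ if and only if $v$ reaches a marked vertex. One more backward search finishes the computation.

It remains to bound the cost. Let $R(v)$ be the set reachable from $v$ inside its part. The label $z=\lambda(v)$ is uniform in $R(v)$. If $v$ survives, every $y$ remaining in $R(v)$ reaches $z$ and is not reachable from $z$. By asymmetry, a repetition at least halves $\sum_v|R(v)|$ in expectation. So $O(\log n)$ repetitions are expected. By convexity, each costs $O(h)$ queries when all finite distances are at most $4h$, and $O(n)$ queries otherwise. ∎

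## 5. GPoCTL model checking

Treating each threshold in $V$ separately would cost a factor $|V|$. We instead test different thresholds at different states with the same compositions.

**Proposition 5.1.** *Let $P$, $f$ and $g$ take values in $V$. Each of $\mathrm{Unt}_\infty(f,g)$ and $\mathrm{Alw}(f)$ can be computed without error using an expected $O(\sqrt n\log^{10}n\,\log|V|)$ compositions.*

*Proof.* Let $y$ be the required vector, and put $g=0$ in the case of $\mathrm{Alw}$. Then $y$ takes values in $V$ and satisfies

$$y=g\vee(f\wedge(P\circ y)).\tag{3}$$

We maintain a partition of $V$ into intervals $J$, together with the sets $S_J=\{s:y(s)\in J\}$. Initially the only interval is $V$. A stage halves all intervals with at least two elements, so $\lceil\log_2|V|\rceil$ stages suffice.

For such an interval $J$, let $\theta_J$ be the least value of its upper half. Let $\theta_J^-\in J$ be the preceding value. We must decide which $s\in S_J$ satisfy $y(s)\ge\theta_J$.

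Let $T$ contain each such state $s\in S_J$ for which one of the following holds:

- $g(s)\ge\theta_J$;
- $f(s)\ge\theta_J$, and $P(s,t)\ge\theta_J$ for some $t$ belonging to a higher interval.

One composition determines $T$. Take for $x(t)$ the least value in the interval of $t$. Then $(P\circ x)(s)\ge\theta_J$ exactly when a state $t$ as in the second condition exists.

Define a digraph $G$ on $S$. It has an edge $s\to t$ when $s,t\in S_J$ for some $J$ with $|J|\ge2$, and

$$s\notin T,\qquad f(s)\wedge P(s,t)\ge\theta_J.$$

For $\mathrm{Unt}_\infty$, we claim that $y(s)\ge\theta_J$ if and only if $s$ reaches $T$ in $G$. For $\mathrm{Alw}$, the condition is that $s$ reaches $T$ or starts an infinite walk in $G$.

Sufficiency follows from (3) and the definition of $\mathrm{Alw}$. Conversely, take a sequence from $s$ that attains a value at least $\theta_J$ in the definition of $y(s)$. All its states have $y\ge\theta_J$, so it never enters a lower interval. If it ends inside $S_J$ or first leaves $S_J$, its last state before doing so lies in $T$. Up to its first state in $T$, or forever if there is none, it is a walk in $G$. This proves the claim.

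Finally, one composition simulates a priority query to $G$. For each $J$ with $|J|\ge2$, give the listed states of $S_J$ distinct values $x(t)$ in the open interval $(\theta_J^-,\theta_J)$, decreasing along the list. Put $x(t)=0$ elsewhere.

Consider $s\in S_J\setminus T$ with $f(s)\ge\theta_J$; all other states have no outgoing edge in $G$. A listed out-neighbour $t$ in $G$ contributes exactly $x(t)$ to $(P\circ x)(s)$. Every other state $t$ contributes at most $\theta_J^-$:

- If $t$ is unlisted or belongs to a lower interval, then $x(t)\le\theta_J^-$.
- If $t$ belongs to a higher interval, then $P(s,t)\le\theta_J^-$ because $s\notin T$.
- If $t\in S_J$ is not an out-neighbour, then $P(s,t)\le\theta_J^-$ by the definition of $G$.

So $(P\circ x)(s)$ identifies the first listed out-neighbour, or shows that there is none. Proposition 4.1 now completes the stage. ∎

**Theorem 5.1** (Composition complexity of GPoCTL model checking). *Let $M$ be a GPKS with $n\ge2$ states whose values lie in a known finite set $V$, as in Definition 2.1. Let $\Phi$ be a GPoCTL formula without bounded until. A randomized algorithm that never errs computes $\|\Phi\|$ at all states with an expected*

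$$O(|\Phi|\sqrt n\log^{10}n\,\log|V|)$$

*compositions. The exponent $1/2$ cannot be lowered, even for $\Phi=Po(\lozenge b)$ and $V=\{0,1\}$.*

*Proof.* Use Algorithm 2. By induction, all subformulae take values in $V$. Correctness follows from (1), and the cost from Proposition 5.1. The last assertion is Theorem 3.1. ∎

---

**Algorithm 2: GPoCTL model checking without bounded until**

Compute $r_P=\mathrm{Alw}(1)$ by Proposition 5.1. Then evaluate the subformulae from the inside out.

- For $true$, atoms, $\neg$ and $\wedge$, compute pointwise.
- For $Po(\bigcirc\Psi)$, return $P\circ(\|\Psi\|\wedge r_P)$.
- For $Po(\Psi_1\sqcup\Psi_2)$, return $\mathrm{Unt}_\infty(\|\Psi_1\|,\|\Psi_2\|\wedge r_P)$ by Proposition 5.1.
- For $Po(\square\Psi)$, return $\mathrm{Alw}(\|\Psi\|)$ by Proposition 5.1.

---

**Remark 2.** Theorem 5.1 bounds the number of compositions. The algorithm stores their answers and does further polynomial work, so we claim no improvement in memory or total running time. Three of its hypotheses cannot be dropped. Randomization is needed by Theorem 3.1, the exclusion of bounded until by Theorem 3.3, and non-Boolean vectors by [3].

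## 6. An illustrative example

Consider states $s_1,\dots,s_5$, let $b$ hold only at $s_1$, and let

$$P=\begin{pmatrix}0&1&1&1&1\\ \beta_1&0&1&1&1\\ 0&\beta_2&0&1&1\\ 0&0&\beta_3&0&1\\ 0&0&0&\beta_4&0\end{pmatrix},$$

where the $\beta_i\in\{0,0.5,1\}$ are unknown. With Boolean $\beta_i$ and $n$ states, this is the shape of the hard reachability instances of [3]. A Boolean pre-image depends on at most one $\beta_i$, because the other backward transitions are hidden by forward ones.

Now take $x=(0.45,0.4,0.3,0.2,0.1)^T$ and $x'=(0.95,0.9,0.8,0.7,0.6)^T$. Suppose the answers are

$$P\circ x=(0.4,0.45,0.4,0.1,0.2)^T,\qquad P\circ x'=(0.9,0.95,0.7,0.6,0.7)^T.$$

We have $(P\circ x)(s_{i+1})=x(s_i)$ exactly when $\beta_i\ge0.5$. Likewise, $(P\circ x')(s_{i+1})=x'(s_i)$ exactly when $\beta_i=1$. Hence $\beta=(1,0.5,0,1)$, and

$$\|Po(\lozenge b)\|=(1,1,0.5,0,0)^T.$$

Two compositions suffice for any number of states of this shape, because a suitable order of the states is known. Theorem 3.1 hides the order, and Algorithm 1 recovers enough of it.

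## 7. Conclusion

We measured GPoCTL model checking by the number of products $P\circ x$. The linear count of [1] is optimal for deterministic algorithms, and for bounded until at all states it is optimal even with randomization. For a fixed formula without bounded until, over a known set of polynomially many truth values, it can be reduced to $\sqrt n$ up to logarithmic factors. For the until operator no further polynomial reduction is possible.

For the always operator alone, the randomized exponent lies between $1/3$ and $1/2$, and we have not determined it. We also leave open bounded until at a single state, exact evaluation with arbitrary unknown real entries, and the model in which products $x\circ P$ are allowed as well. The proof of Theorem 3.1 does not apply to that model.

## References

[1] Y. Li, Z. Ma, Quantitative computation tree logic model checking based on generalized possibility measures, arXiv:1409.6466.

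[2] Y. Li, Y. Li, Z. Ma, Computation tree logic model checking based on possibility measures, arXiv:1401.4658.

[3] K. Chatterjee, W. Dvořák, M. Henzinger, V. Loitzenbauer, Lower bounds for symbolic computation on graphs: strongly connected components, liveness, safety, and diameter, SODA 2018, arXiv:1711.09148.

[4] X. Sun, D. P. Woodruff, G. Yang, J. Zhang, Querying a matrix through matrix-vector products, arXiv:1906.05736.

[5] N. Nisan, The demand query model for bipartite matching, arXiv:1906.04213.

[6] J. T. Fineman, Nearly work-efficient parallel algorithm for digraph reachability, STOC 2018, arXiv:1711.01700.

[7] A. Jambulapati, Y. P. Liu, A. Sidford, Parallel reachability in almost linear work and square root depth, FOCS 2019.

[8] G. Hoppenworth, G. Z. Li, S. Mahabadi, J. Tarnawski, Semi-streaming reachability and shortest paths in $n^{1/3+o(1)}$ passes, arXiv:2611.05061.

[9] J. D. Ullman, M. Yannakakis, High-probability parallel transitive-closure algorithms, SIAM J. Comput. 20 (1991).

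[10] E. Cohen, Size-estimation framework with applications to transitive closure and reachability, J. Comput. Syst. Sci. 55 (1997).

[11] G. Călinescu, H. Karloff, Y. Rabani, Approximation algorithms for the 0-extension problem, SODA 2001.

[12] A. Bernstein, D. Nanongkai, C. Wulff-Nilsen, Negative-weight single-source shortest paths in near-linear time, FOCS 2022.

[13] W. Schudy, Finding strongly connected components in parallel using $O(\log^2n)$ reachability queries, SPAA 2008.

[14] R. E. Tarjan, An improved algorithm for hierarchical clustering using strong components, Inf. Process. Lett. 17 (1983).

[15] L. Roditty, U. Zwick, On dynamic shortest paths problems, Algorithmica 61 (2011).

[16] D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, Discrete Comput. Geom. 2 (1987).
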